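\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title{Correlation Measures of de Bruijn Sequences and the Lower Bound on Maximum-Order Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary sequence of length $N$ whose correlation measure of order $2$ is below $N/2$ has maximum-order complexity at least $\lfloor\log_2 N\rfloor$. We ask whether small correlation measures of higher orders force more, as they do for linear complexity. We prove that almost all de Bruijn sequences of period $T=2^n$ have correlation measure of order $k$ at most $k\sqrt T(\log T)^{O(1)}$, simultaneously for all $k$. This matches the known bound for the Legendre sequence up to a power of the logarithm, and is nontrivial for $k$ up to $\sqrt T/(\log T)^{O(1)}$. Hence bounds of this strength for all orders cannot force maximum-order complexity above $\lceil\log_2 N\rceil$.
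\end{abstract}

\section{Introduction}

Let $\cS=(s_i)_{i=0}^\infty$ be a sequence over $\F_2$. Its \emph{$N$th maximum-order complexity} $M(\cS,N)$ is the least $M\ge1$ for which some map $f:\F_2^M\to\F_2$ satisfies
$$
s_{i+M}=f(s_i,\ldots,s_{i+M-1}),\qquad 0\le i<N-M.
$$
Requiring $f$ to be linear gives the \emph{$N$th linear complexity} $L(\cS,N)$. The \emph{correlation measure of order $k$} of Mauduit and S\'ark\"ozy~\cite{MS} is
$$
C_k(\cS,N)=\max\left|\sum_{i=0}^{U-1}(-1)^{s_{i+d_1}+\cdots+s_{i+d_k}}\right|,
$$
with $U\ge1$ and $0\le d_1<\cdots<d_k\le N-U$. For a $T$-periodic sequence, taking $U=T$ and $0\le d_1<\cdots<d_k<T$ instead gives the periodic measure $\theta_k(\cS)$. As in~\cite{CGGT}, we speak of a \emph{half peak} of order $k$ when $C_k(\cS,N)\ge N/2$. Logarithms are to base $2$.

Brandst\"atter and Winterhof~\cite{BW} bounded the linear complexity from below in terms of correlation measures. I\c{s}{\i}k and Winterhof~\cite{IW} did the same for the maximum-order complexity, using all orders up to $M(\cS,N)+1$. Chen, G\'omez, G\'omez-P\'erez and Tirkel~\cite{CGGT} improved both results. If $2\le K<\sqrt N$ and there is no half peak of order at most $K$, they obtain
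\begin{equation}\label{eq:L}
L(\cS,N)\gg K\log N.
\end{equation}
Their argument for the maximum-order complexity gives
\begin{equation}\label{eq:M}
2^{M(\cS,N)}\ge N-C_2(\cS,N),
\end{equation}
see \cite[Theorem 5]{CGGT} and \cite[Theorem 10]{W}.

Equation~\eqref{eq:L} improves as more orders are controlled. Equation~\eqref{eq:M} uses order $2$ only and stops at $\log N$, whereas a random sequence has maximum-order complexity about $2\log N$~\cite{J}. Can the higher orders close part of this gap? For instance, the Legendre sequence of prime period $T$ satisfies $C_k(\cS,T)\ll k\sqrt T\log T$ for every $k$~\cite{MS}, and almost none of this information enters Equation~\eqref{eq:M}.

The extreme test is provided by the \emph{de Bruijn sequences} of period $T=2^n$, in which every $n$-bit word occurs once per period. They have maximum-order complexity $n$, the least possible for their period. Individual examples can be far from random. The lexicographically least one has partial sums of order $T(\log n)/n$~\cite{CH}, and others reach $T/\sqrt n$~\cite{GS}. Inserting a zero into an $m$-sequence gives a de Bruijn sequence with small autocorrelation, but it inherits the three-term relations of the $m$-sequence. We know of no earlier proof that even one family of de Bruijn sequences has $C_k(\cS,T)\le T^{1/2+o(1)}$ for every fixed $k$.

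We prove that almost all de Bruijn sequences satisfy
$$
C_k(\cS,T),\ \theta_k(\cS)\le k\sqrt T(\log T)^{54}\qquad\text{for all }k\ge1,
$$
see Theorem~\ref{thm:main}. So, for correlation bounds of this strength, the answer to our question is negative. We have not tried to optimize the exponent $54$.

The proof uses a shift register with random feedback. Arratia, Canfield and Hales~\cite{ACH} studied the cycle lengths of this model, comparing stretches of length $T^\alpha$, $\alpha<2/3$, with coin tossing. We need stretches of total length $T/(\log T)^{O(1)}$, in which the reuses of feedback values interact. We organize these interactions into clusters, which we count by spanning trees as is usual in cluster expansions. We then construct an exact symmetry that complements a prescribed bit and few others. It is modelled on the cluster move of Dress and Krauth~\cite{DK} for hard spheres. The passage from this symmetry to a tail bound follows Chatterjee's use of exchangeable pairs~\cite{C}.

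Throughout, $n$ is sufficiently large, $T=2^n$, and intervals consist of integers.

\section{Higher-order correlation measure of de Bruijn sequences}

\textbf{Two random words}.
Let $B\subset\Z$ be finite. Its maximal intervals are called \emph{segments}, and $r(B)$ is their number. Put $B^\circ=\{t:[t-n+1,t]\subseteq B\}$. A word $x\in\F_2^B$ has the \emph{windows}
$$
w_t=(x_{t-n+1},\ldots,x_t),\qquad t\in B^\circ,
$$
and is \emph{simple} if they are pairwise distinct. Two positions $t,t'\in B^\circ$ are \emph{twins} if $w_t$ and $w_{t'}$ differ exactly in the last bit. In a simple word a position has at most one twin, and the later of two twins is called \emph{forced}. With $X(x)$ the number of twin pairs, define
$$
\mu_B(x)=\begin{cases}2^{X(x)-|B|},&\text{if $x$ is simple},\\0,&\text{otherwise}.\end{cases}
$$

The \emph{greedy process} on $B$ chooses the bits from left to right, each uniformly among the values that keep the word simple, and aborts if there is none. It outputs $x$ with probability $\mu_B(x)$. Thus $\mu_B$ has total mass at most $1$, and its marginal on an initial part $B'=B\cap(-\infty,t]$ is at most $\mu_{B'}$.

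The \emph{register process} on $B$ chooses a uniformly random function $g:\F_2^{n-1}\to\F_2$. It fills the first $n$ positions of each segment (all of them, if there are fewer) with independent uniform bits, and continues by
\begin{equation}\label{eq:rec}
x_t=x_{t-n}+g(x_{t-n+1},\ldots,x_{t-1}).
\end{equation}
Let $\nu_B$ be the law of the resulting word. The recurrence can be run in both directions. So, given $g$, the segments are independent and every window is uniformly distributed. The computation in the next lemma is essentially that of \cite[Theorem 4]{ACH}.

\begin{lemma}\label{lem:models}
If $x\in\F_2^B$ is simple, then $\nu_B(x)\le\mu_B(x)\le2^{r(B)}\nu_B(x)$.
\end{lemma}
\begin{proof}
The instances of Equation~\eqref{eq:rec} at $t\ne t'$ use the same argument of $g$ exactly when $t,t'$ are twins. In that case $x_t\ne x_{t'}$, and also $x_{t-n}\ne x_{t'-n}$ because $w_{t-1}\ne w_{t'-1}$. The two instances therefore ask for the same value of $g$. Hence $\nu_B(x)=2^{X'-|B|}$, where $X'$ counts the twin pairs not involving the first window of a segment. Finally, $X(x)-r(B)\le X'\le X(x)$.
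\end{proof}

\textbf{Clusters}.
Distinct $t,t'\in B^\circ$ are \emph{linked} if $w_t+w_{t'}$ has Hamming weight at most $5$. There are at most $n^5$ such difference vectors. For each linked pair form the set $[t-n+1,t]\cup[t'-n+1,t']$, and merge sets that intersect. The resulting disjoint sets are the \emph{clusters} of $x$. Every segment of a cluster has length at least $n$.

A word on $B$ is \emph{connected} if $B$ itself is a cluster. The restriction of any word to one of its clusters is connected. A connected word on $B$ is \emph{flat} if there is a \emph{height} $h:B\to\Z$ such that $h(t)-t$ is constant on each segment and $h(t)=h(t')$ for all linked pairs. A cluster is flat if the restriction to it is flat. Put
$$
z(B)=\mu_B(\text{connected}),\qquad z^*(B)=\mu_B(\text{connected and not flat}).
$$

\begin{lemma}\label{lem:product}
Let $B_1,\ldots,B_q$ be distinct subsets of a finite set $A\subset\Z$, and let $E_j\subseteq\F_2^{B_j}$. Then
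$$
\mu_A\bigl(B_j\text{ is a cluster and }x|_{B_j}\in E_j\text{ for all }j\bigr)\le\prod_{j=1}^q\mu_{B_j}(E_j).
$$
\end{lemma}
\begin{proof}
We may assume that the $B_j$ are disjoint. Let $B_0$ be the rest of $A$, and let $x$ be a simple word in the event. Twins are linked, so the two windows of a twin pair lie together in one of $B_0,\ldots,B_q$. Therefore $\mu_A(x)=\prod_{j=0}^q\mu_{B_j}(x|_{B_j})$. Sum over $x$ and use that $\mu_{B_0}$ has mass at most $1$.
\end{proof}

We need two estimates for these weights. The first is useful when the segments are short.

\begin{lemma}\label{lem:trees}
Let $B$ have $b\ge1$ elements and $r$ segments, and put
$$
Z(B)=T\left(\frac{2n^5b^2}{rT}\right)^r.
$$
Then $z(B)\le Z(B)$ and $z^*(B)\le Z(B)\,b^2n^5/T$.
\end{lemma}
\begin{proof}
We may assume that the segment lengths $b_1,\ldots,b_r$ are at least $n$. A \emph{scheme} is a tree on the set of segments together with, for each edge, a window in each of its two segments and a prescribed difference of weight at most $5$ between them. Every connected word satisfies some scheme. By Cayley's formula, the number of schemes is at most
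$$
n^{5(r-1)}\sum_{\text{trees}}\prod_jb_j^{\deg j}=n^{5(r-1)}b^{r-2}b_1\cdots b_r\le(n^5b^2/r)^r.
$$
For every $g$, the register process satisfies a given scheme with probability $T^{1-r}$, as one sees by removing leaves. Lemma~\ref{lem:models} now gives the first bound.

Condition the register process on a scheme. Then $g$ and the first window of a root segment remain uniform and independent. Each other segment receives one window from its parent in the tree, and is completed in both directions by Equation~\eqref{eq:rec}. Choose $h$ with $h(t)-t$ constant on segments and $h(t)=h(t')$ on the pairs of the scheme. Call a linked pair with different heights a \emph{defect}. A connected word that is not flat has a defect. It suffices to show that a defect occurs with conditional probability at most $b^2n^5/T$.

Modify this experiment by taking independent uniform functions $g_j$, $j\in\Z$, and using $g_{h(t)}$ in Equation~\eqref{eq:rec}. Draw each function value when it is first needed, with the same coins in both experiments. They agree until some argument is needed at two different heights, and in that case the modified word has a defect. So the modification does not decrease the probability of a defect.

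For any $\eta\in\F_2^\Z$, the modified law is invariant under $x_t\mapsto x_t+\eta_{h(t)}$. Indeed, this preserves the prescribed differences, translates the root window, and replaces $g_j(v)$ by
$$
g_j\bigl(v+(\eta_{j-n+1},\ldots,\eta_{j-1})\bigr)+\eta_j+\eta_{j-n}.
$$
If $j\ne j'$, the vector $(\eta_{j-i}+\eta_{j'-i})_{0\le i<n}$ takes every value in $\F_2^n$ as $\eta$ varies. Hence $w_t+w_{t'}$ is uniform whenever $h(t)\ne h(t')$. A union bound over $t,t'$ completes the proof.
\end{proof}

The second estimate deals with long segments. The difficulty is that a stretch with many forced bits can repeat an earlier stretch at little cost. An entropy argument shows that such stretches cannot sustain themselves.

\begin{lemma}\label{lem:long}
If $1\le b=|B|\le T^{3/5}$, then $z(B)\le T^{-b/n^{10}}$.
\end{lemma}
\begin{proof}
Let $x$ be simple and put $\ell=n-100$. Whenever $[t-\ell+1,t]\subseteq B$, write $u_t=(x_{t-\ell+1},\ldots,x_t)$. Call such a position $t$ a \emph{repeat} if $u_t+u_{t'}$ has weight at most $5$ for some $t'<t$. Call it \emph{heavy} if more than $\ell/3$ positions of $[t-\ell+1,t]$ are forced, and \emph{light} otherwise. Let $H$ be the set of heavy positions and $R$ the number of light repeats. We claim that
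\begin{equation}\label{eq:heavy}
|H|\le160nR.
\end{equation}

Assume $H\ne\emptyset$, and note that $H\subseteq B^\circ$. If $t$ begins a segment of $H$, then $t-1$ is light and $t$ is forced, so $t-1$ is a light repeat. Thus $H$ has at most $R$ segments. By double counting, the intervals $[t-\ell+1,t]$, $t\in H$, contain at least $|H|/3$ different forced positions. At least $|H|/3-nR$ of these lie in $H$.

Cut $H$ into at most $|H|/100+R$ intervals of length at most $100$. Consider one of them, beginning at $a$. If $t$ is a forced position in it, with twin $t-\delta_t$, then
$$
x_p=x_{p-\delta_t}\quad\text{for }a-\ell\le p<t,\qquad x_t\ne x_{t-\delta_t}.
$$
So the shifts $\delta_t$ in this interval are distinct, and $u_{a-1-\delta_t}=u_{a-1}$ for each of them. Except for the largest shift, $a-1-\delta_t$ is therefore a repeat. It is light or lies in $H$, and the twin $t-\delta_t$ follows it within $100$ steps. If that twin is outside $H$, it is among the $100$ positions following a light repeat or the end of a segment of $H$. There are at most $200R$ such positions in all. Hence the number $X_H$ of twin pairs inside $H$ satisfies
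\begin{equation}\label{eq:twins}
X_H\ge\frac{|H|}3-nR-\frac{|H|}{100}-R-200R\ge0.32|H|-2nR.
\end{equation}

For each segment of $H$, take its bits together with the $n-1$ preceding bits. Concatenate these strings into a cyclic word of length $Q$. We have $Q\le|H|+nR$ and $Q\le nT^{3/5}$. Let $\xi=(\xi_1,\ldots,\xi_n)$ be its window at a uniformly random place. Stationarity and the chain rule for Shannon entropy give
$$
n\Ent(\xi_n\mid\xi_1,\ldots,\xi_{n-1})\le\Ent(\xi)\le\log Q\le0.61n.
$$
For $v\in\F_2^{n-1}$, let $\alpha_v,\beta_v$ count the occurrences of $v0,v1$ in the cyclic word. The binary entropy of $p$ is at least $2\min(p,1-p)$, so
$$
2X_H\le\sum_v2\min(\alpha_v,\beta_v)\le Q\Ent(\xi_n\mid\xi_1,\ldots,\xi_{n-1})\le0.61(|H|+nR).
$$
With Equation~\eqref{eq:twins}, this proves Equation~\eqref{eq:heavy}.

Suppose now that $x$ is also connected. At least $b/n$ positions have a link, and each has fewer than $n^5$ links. So at least $b/n^6$ positions are the later member of a linked pair. All of these are repeats, whence $b/n^6\le R+|H|$ and $R\ge b/n^8$. In particular, some residue class modulo $n$ contains $j=\lceil b/n^9\rceil$ light repeats.

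Finally, fix $t$ and condition on the greedy process up to position $t-\ell$. At most $bn^5$ values of $u_t$ make $t$ a repeat, since $t'$ and the difference vector determine $u_t$ (recursively, if the two intervals overlap). A value that makes $t$ light has probability at most $2^{-2\ell/3}$. So the process produces a light repeat at $t$ with conditional probability at most $bn^52^{-2\ell/3}\le T^{-1/16}$. Consequently
$$
z(B)\le\binom bjT^{-j/16}\le\bigl(en^9T^{-1/16}\bigr)^j\le T^{-b/n^{10}}.
$$
\end{proof}

From now on put
$$
\kappa=n^{11},\qquad\rho=n^{-39}.
$$
A nonempty set $B$ is \emph{short} if $|B|\le\kappa r(B)$. A cluster is \emph{regular} if it is short, flat and has at most $n$ segments. It then has at most $n^{12}$ elements. Let $I(x)$ be the total size of the irregular clusters of $x$.

\begin{lemma}\label{lem:tails}
Let $A\subset\Z$ satisfy $|A|\le\rho T$, and let $1\le y\le T^{0.55}$.
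\begin{enumerate}
\item[(a)] We have $\mu_A(I\ge n^{40}y)\le e^{-y}$.
\item[(b)] Let $\omega:A\times A\to[0,1]$ have sum $\|\omega\|$. Let $\Omega(x)$ be the sum of $\omega(p,p')$ over the pairs that lie in different segments of one regular cluster of $x$. Then
$$
\mu_A\bigl(\Omega\ge n^{101}\|\omega\|/T+n^{24}y\bigr)\le e^{-y}.
$$
\end{enumerate}
\end{lemma}
\begin{proof}
A short set $B\subseteq A$ with $r$ segments is determined by their left endpoints and their lengths. These can be chosen in at most $(\rho T)^r/r!$ and $\binom{\kappa r}r\le(e\kappa)^r$ ways, respectively. Therefore
\begin{equation}\label{eq:sum}
\sum_{B\text{ short},\ r(B)=r}Z(B)\le T(2e^2n^5\kappa^3\rho)^r\le T\,6^{-r}.
\end{equation}

(a) Put $z'(B)=z^*(B)$ if $B$ is short and $r(B)\le n$, and $z'(B)=z(B)$ otherwise. We first check that
\begin{equation}\label{eq:irregular}
\sum_{B\subseteq A,\ 1\le|B|\le T^{3/5}}z'(B)e^{|B|/\kappa}\le n^{28}.
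\end{equation}
By Lemma~\ref{lem:trees} and Equation~\eqref{eq:sum}, the short sets with $r\le n$ contribute at most $\sum_r2^{-r}\kappa^2r^2n^5\le6n^{27}$. Those with $r>n$ contribute at most $T\sum_{r>n}2^{-r}=1$. A set of size $b$ that is not short has fewer than $b/\kappa$ segments, so $b>\kappa$ and there are at most $T^{3b/\kappa}$ such sets. By Lemma~\ref{lem:long}, they contribute at most $T^{-(n-4)b/\kappa}\le1/T$ for each $b$. This gives Equation~\eqref{eq:irregular}.

Put $J=n^{40}y$ and reveal a simple word from left to right. The new links created by one bit cover at most $n^6$ positions. Clusters that avoid these positions are unchanged, so $I$ increases by at most $n^6n^{12}\le J$. If $I(x)\ge J$, the restriction of $x$ to some initial part of $A$ thus has $J\le I\le2J\le T^{3/5}$. Sum over the at most $T$ initial parts and over the possible families of irregular clusters. Lemma~\ref{lem:product} gives
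$$
\mu_A(I\ge J)\le Te^{-J/\kappa}\prod_B\bigl(1+z'(B)e^{|B|/\kappa}\bigr)\le Te^{-n^{29}y+n^{28}}\le e^{-y},
$$
where $B$ ranges over the sets in Equation~\eqref{eq:irregular}.

(b) Suppose that two given points $p,p'$ must lie in different segments of a short set with $r$ segments. The number of choices of left endpoints is then at most
$$
(\kappa r)^2\frac{(\rho T)^{r-2}}{(r-2)!}\le\frac{\kappa^2r^4}{(\rho T)^2}\cdot\frac{(\rho T)^r}{r!}.
$$
As in Equation~\eqref{eq:sum}, the sum of $z(B)$ over all such sets is at most
$$
\frac{\kappa^2}{\rho^2T}\sum_{r\ge2}r^46^{-r}\le\frac{2n^{100}}T.
$$
For short $B$ with $r(B)\le n$, let $\omega(B)\le n^{24}$ be the sum of $\omega$ over the pairs in different segments of $B$. Use $e^u\le1+2u$ for $0\le u\le1$, expand the product over the regular clusters, and apply Lemma~\ref{lem:product}. We get
$$
\int e^{\Omega/n^{24}}d\mu_A\le\prod_B\left(1+\frac{2z(B)\omega(B)}{n^{24}}\right)\le\exp\left(\frac{4n^{100}\|\omega\|}{n^{24}T}\right).
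$$
The result follows from Markov's inequality.
\end{proof}

\textbf{An involution}.
Complementing a single bit may create or destroy twins and repeated windows. We avoid this by complementing a few other bits with it.

For $x\in\F_2^A$, write $q\sim q'$ if, for some $0\le i<n$, the positions $q+i,q'+i$ lie in $A^\circ$ and $w_{q+i},w_{q'+i}$ agree outside the coordinates $n-i$ and $n$. Here $n-i$ is the coordinate occupied by $q$ and $q'$. For $p\in A$, let $F=F(p,x)$ be the class of $p$ in the equivalence relation generated by $\sim$. Let $\phi_p(x)$ be $x$ with the bits in $F$ complemented.

For $t\in A^\circ$ put $F_t=\{j\in[1,n]:t-n+j\in F\}$. Call $t,t'$ \emph{close} if $w_t,w_{t'}$ agree outside $F_t\cup F_{t'}\cup\{n\}$. The word $x$ is \emph{$p$-admissible} if $F_t=F_{t'}$ for all close pairs.

\begin{lemma}\label{lem:flip}
\begin{enumerate}
\item[(a)] The map $\phi_p$ is an involution on the $p$-admissible words. It preserves $F(p,x)$ and $\mu_A(x)$.
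\item[(b)] If $p$ lies in no cluster, then $F=\{p\}$. If $p$ lies in a flat cluster $B$, then $F\subseteq B$ and $F$ has at most one point in each segment of $B$. In both cases $x$ is $p$-admissible.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $x$ be $p$-admissible and keep $F=F(p,x)$ fixed. Closeness does not depend on the bits in $F$. For a close pair we have $F_t=F_{t'}$, so $w_t+w_{t'}$ is the same in $x$ and $\phi_p(x)$. Equal windows and twins in either word form close pairs, hence $\mu_A$ is preserved. If $q\in F$ and $q\sim q'$ in either word, the pair $q+i,q'+i$ witnessing this is close, so $q\sim q'$ in both words. Thus $F(p,\phi_p(x))=F$, and the remaining assertions follow.

(b) If $q\sim q'$ and $q\ne q'$, then $q+i,q'+i$ are linked. So $q,q'$ lie in one cluster, and have the same height if it is flat. This proves the statements on $F$. A window meets at most two segments of a cluster, so $|F_t|\le2$ for all $t$.

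Let $t\ne t'$ be close, and suppose that $j\in F_t$. The two windows differ in at most $5$ coordinates, so $t,t'$ are linked. This is impossible if $p$ lies in no cluster. Otherwise both windows lie in $B$ and $h(t)=h(t')$. All points of $F$ have the same height, so $F_t\cup F_{t'}=\{j\}$. Then $t-n+j\sim t'-n+j$, which gives $F_t=F_{t'}=\{j\}$.
\end{proof}

\textbf{The correlation bound}.
We first treat sums that involve only a small part of a period.

\begin{lemma}\label{lem:short}
Let $D\subset\Z$ have $k$ elements, $1\le k\le\rho\sqrt T/2$. Suppose that $A=D+[0,U-1]$ satisfies $\rho T/2\le|A|\le\rho T$. For $P\subseteq[0,U-1]$ put
$$
Y_i=(-1)^{\sum_{d\in D}x_{i+d}},\qquad Y=\sum_{i\in P}Y_i,\qquad V=\frac{n^{53}kU}{\sqrt T}.
$$
Then $\mu_A(|Y|\ge2V)\le Te^{-kn^2}$.
\end{lemma}
\begin{proof}
Since $U\le|A|\le kU$, we have $\sqrt T\le U\le\rho T$. Put $y=kn^2$ and $\lambda=\sqrt T/(n^{50}U)$, so that $\lambda V\ge y$.

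Let $m(q)$ count the $i\in[0,U-1]$ with $q\in i+D$. Then $\sum_qm(q)=kU$. Take a maximal subset $D'\subseteq D$ with mutual distances at least $U$. We have $|A|\le3U|D'|$, and the intervals $d+[0,U-1]$, $d\in D'$, are disjoint. So for some $d\in D'$ the points $p_i=d+i$ satisfy
\begin{equation}\label{eq:mult}
\sum_{i=0}^{U-1}m(p_i)\le\frac{kU}{|D'|}\le\frac{6n^{39}kU^2}T.
\end{equation}

Let $G_i$ be the set of $p_i$-admissible words with $F(p_i,x)\cap(i+D)=\{p_i\}$. Define
$$
\Delta_i(x)=\min\Bigl(1,\ \lambda\sum_{q\in F(p_i,x)}m(q)\Bigr)\quad\text{for }x\in G_i,
$$
and $\Delta_i(x)=1$ otherwise. Put $\Delta=\sum_{i=0}^{U-1}\Delta_i$.

To bound $\Delta$, let $\omega(p_i,q)=1$ if $q\in i+D$, and $\omega(p_i,q)=\min(1,\lambda m(q))$ otherwise. Let $\omega$ vanish on all other pairs, so that $\|\omega\|\le kU+\lambda kU^2$. If $p_i$ is not in an irregular cluster, Lemma~\ref{lem:flip}(b) gives
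$$
\Delta_i\le\lambda m(p_i)+\sum_{q\in F(p_i,x),\ q\ne p_i}\omega(p_i,q),
$$
and each pair in the last sum is counted in $\Omega$. Hence $\Delta\le I+\lambda\sum_im(p_i)+\Omega$. By Lemma~\ref{lem:tails} and Equation~\eqref{eq:mult}, outside a set of measure at most $2e^{-y}$ we have
\begin{equation}\label{eq:delta}
\Delta\le(n^{42}+n^{26})k+\frac{n^{101}kU}T+(n^{51}+6n^{-11})\frac{kU}{\sqrt T}\le V.
\end{equation}

Now put $\psi=\exp(\lambda\min(Y,2V))$. By Lemma~\ref{lem:flip}(a), the map $\phi=\phi_{p_i}$ is a measure-preserving involution of $G_i$. It preserves $\Delta_i$, reverses the sign of $Y_i$, and changes $Y$ by at most $2\sum_{q\in F(p_i,x)}m(q)$. Using $|e^a-e^b|\le(e^a+e^b)\min(1,|a-b|/2)$, we get
$$
\int_{G_i}Y_i\psi\,d\mu_A=\frac12\int_{G_i}Y_i(\psi-\psi\circ\phi)\,d\mu_A\le\int_{G_i}\Delta_i\psi\,d\mu_A.
$$
Outside $G_i$ we have $Y_i\le1=\Delta_i$. Summing over $i\in P$ gives
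$$
\int(Y-\Delta)\psi\,d\mu_A\le0.
$$
The integrand is at least $e^{2\lambda V}$ where $Y\ge2V$ and $\Delta\le V$. It is at least $-2Ue^{2\lambda V}$ where $\Delta>V$, and at least $-2Ue^{\lambda V}$ elsewhere. With Equation~\eqref{eq:delta}, this yields
$$
\mu_A(Y\ge2V)\le(1+2U)\mu_A(\Delta>V)+2Ue^{-\lambda V}\le8Ue^{-y}.
$$
The same argument applies to $-Y$, and $16U\le T$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n$ be sufficiently large and $T=2^n$. All but a proportion at most $T^{-n}$ of the binary de Bruijn sequences of period $T$ have the following property. For every $k\ge1$, all $0\le d_1<\cdots<d_k<T$ and every arithmetic progression $P\subseteq[0,T-1]$,
$$
\left|\sum_{i\in P}(-1)^{s_{i+d_1}+\cdots+s_{i+d_k}}\right|\le k\sqrt T(\log T)^{54}.
$$
In particular, $C_k(\cS,T)$ and $\theta_k(\cS)$ satisfy this bound.
\end{theorem}
\begin{proof}
Extend the sequences periodically to $\Z$. In a de Bruijn sequence, each $(n-1)$-bit word occurs twice per period, with different predecessors and different successors. So the sequence satisfies Equation~\eqref{eq:rec} for a unique $g$, which determines it up to a shift. There are $2^{T/2-n}$ de Bruijn sequences up to shifts~\cite{dB}, and $2^{T/2}$ functions $g$. Thus a uniform $g$ generates a de Bruijn sequence with probability $1/T$.

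The bound is trivial for $k>\rho\sqrt T/2$. Fix a set $D$ of $k\le\rho\sqrt T/2$ residues modulo $T$. Let $U$ be the largest integer for which $D+[0,U-1]$ covers at most $\rho T$ residues. It covers more than $\rho T-k\ge\rho T/2$ of them. Take an uncovered residue $a$ and represent $D$ in $[a+1,a+T-1]$. Then $A=D+[0,U-1]$ lies in the same interval, has at most $k$ segments, and satisfies the hypothesis of Lemma~\ref{lem:short}. The restriction to $A$ of any de Bruijn sequence is simple.

Fix an arithmetic progression $P'\subseteq[0,U-1]$, and define $Y$ and $V$ as in Lemma~\ref{lem:short} for $P'$. Call $g$ \emph{bad} for $(D,P')$ if it generates a de Bruijn sequence some shift of which has $|Y|\ge2V$. Given a bad $g$, the register process on $A$ outputs the restriction of that shift with probability at least $T^{-k}$. By Lemmas~\ref{lem:models} and~\ref{lem:short}, a uniform $g$ is bad with probability at most $T^{k+1}e^{-kn^2}$.

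There are at most $T^k$ sets $D$ and $T^3$ progressions $P'$. The proportion of de Bruijn sequences whose function $g$ is bad for some pair is therefore at most
$$
T\sum_{k\ge1}T^{2k+4}e^{-kn^2}\le T^{-n}.
$$
For any other de Bruijn sequence, cut $[0,T-1]$ into at most $2T/U$ intervals of length at most $U$. The part of $P$ in each interval contributes less than $2V$ in absolute value. The whole sum is thus at most $4n^{53}k\sqrt T\le n^{54}k\sqrt T$.
\end{proof}

\section{Some applications}

\textbf{Maximum-order complexity}.
We can now answer the question of the introduction.

\begin{cor}\label{cor:M}
Let $N$ be sufficiently large. Among the binary sequences satisfying
$$
C_k(\cS,N)\le k\sqrt N(\log N)^{55}\qquad\text{for all }1\le k\le N,
$$
the least value of $M(\cS,N)$ is $\lfloor\log N\rfloor$ or $\lceil\log N\rceil$.
\end{cor}
\begin{proof}
Such a sequence has $C_2(\cS,N)<N/2$. Equation~\eqref{eq:M} gives $M(\cS,N)>\log N-1$, so $M(\cS,N)\ge\lfloor\log N\rfloor$. Conversely, take a sequence from Theorem~\ref{thm:main} with $n=\lceil\log N\rceil$. Then $M(\cS,N)\le n$ and $C_k(\cS,N)\le C_k(\cS,T)$, and the required bound follows from $T<2N$.
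\end{proof}

When $N$ is a large power of two, the absence of a half peak of order $2$ thus gives exactly the same lower bound on $M(\cS,N)$ as all these estimates together.

\medskip
\textbf{Autocorrelation and distribution}.
Taking $k=2$ in Theorem~\ref{thm:main}, almost every de Bruijn sequence has all out-of-phase autocorrelations, periodic and aperiodic, bounded by $2\sqrt T(\log T)^{54}$ in absolute value. The case $k=1$ bounds its imbalance on intervals and on arithmetic progressions. For even orders the exponent $1/2$ is the true one.

\begin{cor}
For each fixed even $k$, almost all de Bruijn sequences of period $T$ satisfy $C_k(\cS,T)=T^{1/2+o(1)}$ as $T\to\infty$.
\end{cor}
\begin{proof}
Alon, Kohayakawa, Mauduit, Moreira and R\"odl~\cite{Amin} proved that, for fixed even $k$, every binary sequence has $C_k(\cS,N)\gg_k\sqrt N$. Combine this with Theorem~\ref{thm:main}.
\end{proof}

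The definition of a de Bruijn sequence concerns patterns on consecutive positions. For almost all of them, patterns on up to nearly $n/2$ arbitrary positions are equidistributed as well.

\begin{cor}
Let $\cS$ have the property in Theorem~\ref{thm:main}, and let $1\le k\le n/2-56\log n$. For all $0\le d_1<\cdots<d_k<T$ and $a\in\F_2^k$, the number of $i\in[0,T-1]$ with $(s_{i+d_1},\ldots,s_{i+d_k})=a$ differs from $T/2^k$ by at most $T/(n2^k)$.
\end{cor}
\begin{proof}
Expand the indicator $2^{-k}\prod_j\bigl(1+(-1)^{s_{i+d_j}+a_j}\bigr)$ and sum over $i$. The constant term gives $T/2^k$. The others give at most $k\sqrt Tn^{54}\le T/(n2^k)$ in total.
\end{proof}

Table~\ref{tab} places Theorem~\ref{thm:main} beside the standard examples.

\begin{table}[htbp]
\centering
\begin{tabular}{|l|l|l|}
\hline
Sequence & Maximum-order & Correlation measure\\
 & complexity & \\
\hline
$m$-sequence \cite{CGGT} & $\lceil\log T\rceil$ & $\theta_3=T$\\
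Legendre \cite{MS,CGGT} & at least $\lfloor\log T\rfloor$ & $C_k\ll k\sqrt T\log T$\\
Random \cite{J,Atyp} & about $2\log T$ & $C_k\ll\sqrt{kT\log T}$\\
Almost every de Bruijn & $\log T$ & $C_k\le k\sqrt T(\log T)^{54}$\\
\hline
\end{tabular}
\caption{Sequences of period or length $T$.}
\label{tab}
\end{table}

\section{Conclusions}

The two bounds of~\cite{CGGT} behave differently for a structural reason. Linear complexity $O(\log N)$ forces a half peak of bounded order. The least possible maximum-order complexity, in contrast, is compatible with correlation bounds of Legendre type up to logarithmic factors, and among de Bruijn sequences such bounds are the rule.

Theorem~\ref{thm:main} is asymptotic, gives no explicit sequence, and is trivial for $k\ge\sqrt T/(\log T)^{54}$. We leave open whether almost all de Bruijn sequences satisfy the bound $C_k(\cS,T)\ll\sqrt{kT\log T}$ that holds for unrestricted random sequences.

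\end{document}
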